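# Sharp Parameter Conditions for the Logarithmic-Quadratic Proximal Point Scalarization Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the logarithmic-quadratic proximal point scalarization method of Gregório and Oliveira in its original form, with no descent constraint in the subproblems. The scalar representation $f(x,z)$ is jointly convex, and it is nondecreasing and continuously differentiable in $z$. We give conditions on the two regularization parameters under which every bounded trajectory converges to a weak Pareto point. Counterexamples show that the conditions are also necessary in two settings: when a certain ratio of the parameters is comparable to a monotone sequence, and, for arbitrary parameters, when $\partial f/\partial z$ is positive and Hölder continuous in $z$ at minimizers. For instance, if the quadratic weight is of order one and the logarithmic weight is of order $k^q$, convergence of bounded trajectories is guaranteed exactly when $q<0$ or $q\ge 2$. If $\partial f/\partial z$ is positive, the value $q=0$ is added.

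**Keywords:** proximal point algorithm, scalar representations, multiobjective programming, logarithmic barrier.

## 1 Introduction

Multiobjective programming looks for points at which several objective functions cannot all be decreased. The proximal point method has been adapted to this problem in several ways. Bonnel, Iusem and Svaiter [4] gave a vector version with quadratic regularization. Gregório and Oliveira [8] proposed to minimize a convex scalarization $f(x,z)$ jointly in the decision variable $x$ and the scalarization variable $z$. They place a quadratic term of weight $\mu_k$ on $x$ and a logarithmic term of weight $\beta_k$ on $z$.

Theorem 1 of [8] asserts convergence to a weak Pareto point when both sequences of weights are bounded and $\sum 1/\beta_k<\infty$. The two requirements on $\beta_k$ are incompatible, and we shall see that the assertion is false if either one is deleted. The journal version [9] changes the method by adding the constraint $F(x)\le F(x^k)$ on the objective map $F$ to each subproblem; see the account in [12]. The same constraint appears in [4], in the quasi-distance variant of Rocha, Oliveira and Gregório [12], and in the quasiconvex method of [1]. It costs one nonlinear constraint per objective in every iteration.

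Without that constraint, and with $\beta_k=\mu_k$, the iteration is a Bregman proximal method whose kernel contains a logarithmic barrier. The classical analysis breaks down when $z^k$ approaches the boundary. De Marchi, Malitsky and Taylor [7] prove the rate $O(\log k/k)$ for the function values of such methods with constant step. Chen, Fan and So [6] prove convergence of Bregman iterates from a scaled Kurdyka–Łojasiewicz inequality. They observe that, for the logarithmic kernel, this inequality can fail at the boundary even for a linear function.

Here we keep the iteration of [8] and determine how its two weights must be related. Theorem 1 gives three sufficient conditions for the convergence of bounded trajectories, none of which uses a Łojasiewicz inequality. Two of them also give the rate $o(1/\sum_{j<k}\mu_j^{-1})$ for the limiting scalarization, which is Güler's rate [11] for the ordinary proximal method. Theorem 2 gives matching counterexamples, and Corollary 1 states the resulting necessary and sufficient conditions for the two settings named in the abstract. Roughly, $z^k$ must approach its limit quickly enough compared with the steps taken in $x$. This happens if $\beta_k$ is small, and also if $\beta_k$ is very large, but not in between.

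Sections 2 and 3 fix the setting, and Section 4 proves a geometric lemma. Section 5 contains the method and its convergence, and Section 6 the counterexamples. Inequality constraints are treated in Section 7, and Section 8 concludes.

## 2 Preliminaries

Let $F:R^n\to R^m$ have convex components, and consider the problem

$$\min\ F(x),\qquad x\in R^n. \tag{1}$$

We write $y\le y'$ if $y_i\le y_i'$ for all $i$, and $y\ll y'$ if $y_i<y'_i$ for all $i$. A point $\bar x$ is a *weak Pareto point* if no $x$ satisfies $F(x)\ll F(\bar x)$.

The Euclidean norm is $\|\cdot\|$, and $s^\pm=\max(\pm s,0)$. For positive sequences, $a_k\asymp b_k$ means that $a_k/b_k$ is bounded above and away from zero. The letter $C$ denotes constants independent of the running indices.

We use the standard quasi-Fejér argument: if $V_k\ge0$ and $V_{k+1}\le V_k+\delta_k$, with $\delta_k\ge 0$ summable, then $V_k$ converges. If $\|x^k-\bar x\|$ converges for a cluster point $\bar x$ of $\{x^k\}$, then $x^k\to\bar x$.

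## 3 Scalar representation and convexity

Throughout, $f:R^n\times R^m_+\to R$ is a continuous function with the following properties.

(P1) $f\ge0$.

(P2) $f$ is convex.

(P3) $F(x)\ll F(y)$ implies $f(x,z)<f(y,z)$ for every $z\in R^m_+$.

(P4) On $R^n\times R^m_{++}$ we have $\partial f/\partial z=h$, where $h:R^n\times R^m_+\to R^m_+$ is continuous.

These are the properties of [8], with (P3) imposed on the closed orthant as in [12]. When $\sum1/\beta_k<\infty$, we use (P3) only for $z\gg0$. By (P3), every minimizer of a function $f(\cdot,z)$ is a weak Pareto point. By (P4), $f$ is nondecreasing in $z$. We write $h\gg0$ when this inequality holds on all of $R^n\times R^m_+$.

**Definition 1** *Let $0<\alpha\le1$. We call $f$ $\alpha$-regular if $h(x,\cdot)$ is $\alpha$-Hölder continuous on bounded sets whenever $x$ minimizes some $f(\cdot,z)$.*

The example $f(x,z)=\sum_i\exp(z_i+F_i(x))$ of [8] is $1$-regular and has $h\gg0$.

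**Proposition 1** *If $\bar x$ minimizes $f(\cdot,\bar z)$, then $f(x,z)\ge f(\bar x,\bar z)+\langle h(\bar x,\bar z),z-\bar z\rangle$ for all $(x,z)$.*

**Proof.** For $0<s<1$ put $(x_s,z_s)=(1-s)(\bar x,\bar z)+s(x,z)$. Convexity gives

$$(1-s)f(\bar x,\bar z)+sf(x,z)\ge f(x_s,z_s)\ge f(x_s,\bar z)+s\langle h(x_s,\bar z),z-\bar z\rangle .$$

Use $f(x_s,\bar z)\ge f(\bar x,\bar z)$, divide by $s$ and let $s\to0$. ■

## 4 Central points of nested convex sets

The next lemma will allow the parameters to fluctuate. It uses Grünbaum's theorem [10]: a closed half-space containing the centroid of a convex body in $R^n$ contains at least the fraction $(n/(n+1))^n>1/3$ of its volume. The idea of following centroids and volumes of enlarged sets comes from nested convex body chasing [2, 5].

**Lemma 1** *Let $K_0\supset K_1\supset\cdots$ be nonempty compact convex subsets of $R^n$, and let $0<\eta\le1$. There are points $o_j\in K_j$ and integers $\ell_j\ge0$ such that $\sum_j\|o_{j+1}-o_j\|<\infty$, $\sum_j2^{-\ell_j}<\infty$, and*

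$$\operatorname{dist}\big(x+\theta(o_j-x),\,K_{j+\ell_j}\big)\le 2^{1-\ell_j}\quad\text{for all }x\in K_j,\ \theta\in[\eta,1]. \tag{2}$$

**Proof.** Let $B$ be the closed unit ball. For $\ell\ge1$ put $K_j^\ell=K_j+2^{-\ell}B$ and $v_j^\ell=\operatorname{vol}K_j^\ell$. Comparison with balls gives

$$0\le\log_2(v_0^\ell/v_j^\ell)\le C\ell. \tag{3}$$

For fixed $\ell$, group the indices $j$ according to the integer part of this logarithm. There are at most $C\ell$ groups, and each is an interval.

For a group $\mathcal G$ let $K_{\mathcal G}=\bigcap_{j\in \mathcal G}K_j$. The body $K_{\mathcal G}+2^{-\ell}B=\bigcap_{j\in \mathcal G}K_j^\ell$ has volume at least $v_j^\ell/2$ for every $j\in \mathcal G$. Let $c_j^\ell$ be its centroid, and choose $y_j^\ell\in K_{\mathcal G}$ within distance $2^{-\ell}$ of $c_j^\ell$, with the same choice for all $j\in \mathcal G$. By Grünbaum's theorem, every closed half-space containing $c_j^\ell$ meets $K_j^\ell$ in volume at least $v_j^\ell/6$.

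Let $\pi_\ell$ be proportional to $\ell^{-3}$, with $\sum_{\ell\ge1}\pi_\ell=1$, and set $o_j=\sum_\ell\pi_\ell y_j^\ell\in K_j$. Then

$$\sum_j\|o_{j+1}-o_j\|\le C\operatorname{diam}(K_0)\sum_\ell \ell\,\pi_\ell<\infty .$$

Call $j$ *$\ell$-bad* if some point $\xi=x+\theta(o_j-x)$, with $x\in K_j$ and $\theta\in[\eta,1]$, is at distance greater than $2^{1-\ell}$ from $K_{j+\ell}$. Suppose this happens, and put $\tau=\eta\pi_\ell<1$. Since $y_j^\ell$ has weight at least $\tau$ in $\xi$, we can write $\xi=(1-\tau)x'+\tau y_j^\ell$ with $x'\in K_j$.

The map $\Phi(y)=(1-\tau)x'+\tau y$ sends $K_j^\ell$ into itself. The point $\Phi(c_j^\ell)$ is within $2^{-\ell}$ of $\xi$, so it lies in a closed half-space $H$ disjoint from $K_{j+\ell}^\ell$. The half-space $\Phi^{-1}(H)$ contains $c_j^\ell$. Hence $\operatorname{vol}(H\cap K_j^\ell)\ge\tau^nv_j^\ell/6$, and

$$v_{j+\ell}^\ell\le(1-\tau^n/6)\,v_j^\ell .$$

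By (3), each residue class modulo $\ell$ contains at most $C\ell\tau^{-n}$ indices that are $\ell$-bad. In total there are at most $C\ell^{3n+2}$ of them.

Let $\ell_j$ be the largest $\ell\in\{1,\dots,j\}$ for which $j$ is not $\ell$-bad, and let $\ell_j=0$ if there is none. Then (2) holds. If $\ell_j=\ell<j$, then $j$ is $(\ell+1)$-bad. Therefore

$$\sum_j2^{-\ell_j}\le\sum_j2^{-j}+C\sum_{\ell\ge0}(\ell+1)^{3n+2}2^{-\ell}<\infty.\qquad ■$$

## 5 Logarithmic-quadratic proximal point scalarization method

Given $(x^0,z^0)\in R^n\times R^m_{++}$ and positive numbers $\beta_k,\mu_k$, the method of [8] takes $(x^{k+1},z^{k+1})$ to be the minimizer over $R^n\times R^m_{++}$ of

$$f(x,z)+\beta_k\sum_{i=1}^m\Big(\frac{z_i}{z_i^k}-\log\frac{z_i}{z_i^k}-1\Big)+\frac{\mu_k}2\|x-x^k\|^2. \tag{4}$$

Write $f_k=f(x^k,z^k)$ and $h^k=h(x^k,z^k)$. Put $\lambda_k=1/\mu_k$, $\gamma_k=1/\beta_k$ and $\Lambda_k=\sum_{j<k}\lambda_j$. The behaviour of the method is governed by

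$$t_k=\begin{cases}1+\sum_{j<k}\gamma_j&\text{if }\sum_j\gamma_j=\infty,\\[2pt] \big(\sum_{j\ge k}\gamma_j\big)^{-1}&\text{if }\sum_j\gamma_j<\infty,\end{cases}\qquad r_k=\frac{\lambda_k}{t_{k+1}-t_k}.$$

In both cases $t_k$ increases to infinity. In the first case $r_k$ is simply $\beta_k/\mu_k$. Several results use the condition

(N) $\sum_k\gamma_k<\infty$ or $h\gg0$.

**Lemma 2 (Well-posedness; cf. [8])** *The function (4) has a unique minimizer. It satisfies*

$$\frac1{z_i^{k+1}}-\frac1{z_i^k}=\gamma_kh_i^{k+1},\qquad i=1,\dots,m, \tag{5}$$

*and, for all $(y,z)\in R^n\times R^m_+$,*

$$f(y,z)\ge f_{k+1}+\mu_k\langle x^k-x^{k+1},y-x^{k+1}\rangle+\langle h^{k+1},z-z^{k+1}\rangle. \tag{6}$$

**Proof.** The regularization is strictly convex and has compact sublevel sets in $R^n\times R^m_{++}$. Since $f\ge0$, there is a unique minimizer. At that point, minus the gradient of the regularization is a subgradient of $f$, and its $z$-component is $h^{k+1}$ by (P4). ■

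By (5), $z^k$ decreases to some $z^*\ge0$. By (6) at $(x^k,z^k)$, $f_k$ decreases to some $f^*$. Put

$$d^k=z^k-z^*,\qquad e_k=f_k-f^*,\qquad \phi(y)=f(y,z^*)-f^*,\qquad I_k=\langle h^{k+1},d^{k+1}\rangle-e_{k+1}.$$

Note that $\phi(x^k)\le e_k$. Applying (6) at $(x^k,z^k)$ and at $(y,z^*)$ gives

$$e_k-e_{k+1}\ge\mu_k\|x^{k+1}-x^k\|^2+\langle h^{k+1},d^k-d^{k+1}\rangle, \tag{7}$$

$$\tfrac12\|x^{k+1}-y\|^2-\tfrac12\|x^k-y\|^2\le\langle x^k-x^{k+1},y-x^{k+1}\rangle\le\lambda_k\big(I_k+\phi(y)\big). \tag{8}$$

The first inequality in (8) comes from expanding the squares.

In Lemmas 3–5 we assume that $\{x^k\}$ is bounded and $\Lambda_k\to\infty$. We fix a cluster point $\bar x$ and put $E_k=\frac12\|x^k-\bar x\|^2$ and $\bar h=h(\bar x,z^*)$.

**Lemma 3 (Cluster points)** *We have $\phi\ge0$ and $\phi(\bar x)=0$. Hence $\bar x$ minimizes $f(\cdot,z^*)$ and is a weak Pareto point. If $\sum\gamma_k<\infty$, then $z^*\gg0$. If $\sum\gamma_k=\infty$ and $h\gg0$, then $z^*=0$. In both cases $\|d^k\|_1\le C/t_k$.*

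**Proof.** The sequence $h^k$ is bounded, so $I_k\to0$. Sum (8) over $k<N$, divide by $\Lambda_N$ and let $N\to\infty$. This gives $\phi(y)\ge0$, and continuity gives $\phi(\bar x)=0$.

If $\sum\gamma_k<\infty$, then (5) shows that $1/z_i^k$ is bounded and that $z_i^k-z_i^{k+1}\le C\gamma_k$. If $\sum\gamma_k=\infty$ and $h\gg0$, then $h_i^k$ is bounded away from zero by compactness, and (5) gives $1/z_i^k\ge t_k/C$. ■

**Lemma 4 (Rate)** *Assume (N) and $\Lambda_k\le Ct_k$. Then $e_k=O(1/\Lambda_k)$. If moreover $x^k\to\bar x$, then $\phi(x^k)=o(1/\Lambda_k)$.*

**Proof.** Put $R_k=e_k-\langle\bar h,d^k\rangle$ and $\varepsilon_N=\sup_{j>N}\|h^j-\bar h\|_\infty$. For $N\le j<k$, summing (7) and using (8) with $y=\bar x$ give, respectively,

$$R_k\le R_{j+1}+\varepsilon_N\|d^{j+1}\|_1,\qquad \lambda_jR_{j+1}\le E_j-E_{j+1}+\lambda_j\varepsilon_N\|d^{j+1}\|_1 .$$

Therefore

$$(\Lambda_k-\Lambda_N)R_k\le E_N+2\varepsilon_N\sum_{j=N}^{k-1}\lambda_j\|d^{j+1}\|_1 .$$

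Take the largest $N$ with $\Lambda_N\le\Lambda_k/2$. For $j\ge N$ we have $\|d^{j+1}\|_1\le C/\Lambda_{j+1}\le2C/\Lambda_k$, so the sum is bounded. Thus $R_k\le2(E_N+C\varepsilon_N)/\Lambda_k$, which proves the first claim.

If $x^k\to\bar x$, then $E_N$ and $\varepsilon_N$ tend to zero as $k\to\infty$. The second claim follows from

$$0\le\phi(x^k)\le e_k-\langle h(x^k,z^*),d^k\rangle=R_k+o(\|d^k\|_1).\qquad ■$$

These estimates do not make the errors $\lambda_kI_k$ in (8) summable: for constant parameters they give only $O(1/k)$. The next lemma exhibits a cancellation between the two terms of $I_k$.

**Lemma 5** *Assume (N). There are numbers $P_k\ge0$ such that $(t_{k+1}-t_k)I_k\le P_k-P_{k+1}$.*

**Proof.** The sequence $Z^k=t_kd^k$ is bounded by Lemma 3. Multiplying (7) by $t_k$ and rearranging gives

$$(t_{k+1}-t_k)I_k\le t_ke_k-t_{k+1}e_{k+1}+\langle h^{k+1},Z^{k+1}-Z^k\rangle .$$

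It suffices to find $Q_k$, bounded above, with $\langle h^{k+1},Z^{k+1}-Z^k\rangle\le Q_{k+1}-Q_k$. We can then take $P_k=t_ke_k-Q_k+\sup_jQ_j$. We construct the contribution of one coordinate to $Q_k$ and omit the index $i$.

Suppose $\sum\gamma_k=\infty$. Then $z^*=0$ and $1/z^k=t_k/Z^k$, so (5) reads

$$h^{k+1}=\frac1{Z^{k+1}}+\frac{t_k}{\gamma_k}\Big(\frac1{Z^{k+1}}-\frac1{Z^k}\Big).$$

Consequently

$$h^{k+1}(Z^{k+1}-Z^k)\le1-\frac{Z^k}{Z^{k+1}}\le\log Z^{k+1}-\log Z^k,$$

and we take the contribution $\log Z^k$.

Suppose $\sum\gamma_k<\infty$. The sequence $u_k=z^kz^{k+1}$ is nonincreasing and bounded away from zero. By (5), $d^k-d^{k+1}=\gamma_ku_kh^{k+1}$. Since $1/t_k=\gamma_k+1/t_{k+1}$, this reads

$$u_kh^{k+1}=Z^k+\frac{Z^k-Z^{k+1}}{\gamma_kt_{k+1}}.$$

Consequently

$$h^{k+1}(Z^{k+1}-Z^k)\le\frac{Z^k(Z^{k+1}-Z^k)}{u_k}\le\frac{(Z^{k+1})^2}{2u_{k+1}}-\frac{(Z^k)^2}{2u_k},$$

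and we take the contribution $(Z^k)^2/(2u_k)$. ■

We can now prove the main result.

**Theorem 1 (Convergence)** *Let $f$ satisfy (P1)–(P4), let $\sum_k\lambda_k=\infty$, and assume one of the following.*

*(A) Condition (N) holds, and there is $M\ge1$ such that $r_k\le Mr_j$ whenever $j\le k$.*

*(B) $\sum_k\beta_k\lambda_k^2/\Lambda_{k+1}<\infty$.*

*(C) Condition (N) holds, $f$ is $\alpha$-regular, and $\sum_k\lambda_k/t_{k+1}^{1+\alpha}<\infty$.*

*Suppose that $\{x^k\}$ is bounded; this is always the case when $\operatorname{argmin}f(\cdot,0)$ is nonempty and bounded. Then $(x^k,z^k)$ converges to a point $(x^*,z^*)$, where $x^*$ minimizes $f(\cdot,z^*)$ and is a weak Pareto point of (1). In cases (A) and (B),*

$$f(x^k,z^*)-f(x^*,z^*)=o(1/\Lambda_k).$$

**Proof.** If $\operatorname{argmin}f(\cdot,0)$ is nonempty and bounded, all sublevel sets of $f(\cdot,0)$ are bounded [13, Corollary 8.7.1]. Then $\{x^k\}$ is bounded, because $f(x^k,0)\le f_k\le f_0$. By Lemma 3, the convergence statement follows once we show that $E_k$ converges.

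*Case (A).* Put $\bar r_k=\min_{j\le k}r_j$ and $\omega_k=\bar r_k/r_k\in[1/M,1]$. By Lemma 5,

$$\omega_k\lambda_kI_k\le\bar r_k(P_k-P_{k+1})\le\bar r_kP_k-\bar r_{k+1}P_{k+1}. \tag{9}$$

So the partial sums of $\omega_k\lambda_kI_k$ are bounded above. We shall deduce that $\sum\lambda_kI_k^+<\infty$.

Since $\Lambda_k\le Mr_0t_k$, Lemma 4 gives $e_k\le C_0/\Lambda_k$ for $k\ge1$. Let $D$ be a closed ball containing $\{x^k\}$, and set

$$K_j=\{x\in D:\ \phi(x)\le C_02^{-j}\}.$$

These sets are compact, convex and nested, and they contain $\bar x$. Apply Lemma 1 to them with $\eta=1/(2M)$.

From now on consider only indices with $\Lambda_{k+1}\ge1$, and put $j(k)=\lfloor\log_2\Lambda_{k+1}\rfloor$. Then $x^{k+1}\in K_{j(k)}$, and

$$\sum_{k:\,j(k)=j}\lambda_k\le2^{j+1},\qquad\sum_{k:\,j(k)=j}\|x^{k+1}-x^k\|\le\operatorname{diam}D+\sqrt{2C_0}. \tag{10}$$

For the second estimate, bound the first step by $\operatorname{diam}D$. By (7), the remaining steps satisfy $\sum\mu_k\|x^{k+1}-x^k\|^2\le C_02^{-j}$, and the Cauchy–Schwarz inequality applies.

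Writing $j=j(k)$, define

$$A_k=\langle x^k-x^{k+1},o_j-x^{k+1}\rangle,\qquad J_k=\lambda_kI_k+2^{-\ell_j}\big(C_02^{-j}\lambda_k+2\|x^{k+1}-x^k\|\big).$$

By (10) and Lemma 1, the nonnegative numbers $J_k-\lambda_kI_k$ are summable. So, by (9), the partial sums of $\omega_kJ_k$ are bounded above.

The partial sums of $A_k$ are bounded below. Indeed, sum the first inequality of (8) with $y=o_{j(k)}$. Its left side telescopes, up to an error of at most $\operatorname{diam}(D)\sum_j\|o_{j+1}-o_j\|$. Hence, for all $N$,

$$\sum_{k<N}J_k^+\le M\sum_{k<N}J_k^-+C,\qquad\sum_{k<N}A_k^-\le\sum_{k<N}A_k^++C. \tag{11}$$

For $\theta\in\{\eta,1\}$, (2) provides $y\in K_{j+\ell_j}$ within $2^{1-\ell_j}$ of $x^{k+1}+\theta(o_j-x^{k+1})$. The second inequality of (8) at this $y$ gives $\theta A_k\le J_k$. Taking both values of $\theta$, we obtain $A_k^+\le J_k^+$ and $J_k^-\le\eta A_k^-$. Substitution in (11) yields

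$$\sum_{k<N}J_k^+\le M\eta\sum_{k<N}J_k^++C=\tfrac12\sum_{k<N}J_k^++C .$$

Thus $\sum J_k^+<\infty$. By (8) with $y=\bar x$ we have $E_{k+1}\le E_k+J_k^+$, so $E_k$ converges. Lemma 4 gives the rate.

*Case (B).* We adapt the Lyapunov argument of [7, Lemma 3] to two different step sizes. Fix $k$ and put $a_i=1-z_i^{k+1}/z_i^k\in[0,1)$. By (5),

$$h_i^{k+1}d_i^{k+1}\le h_i^{k+1}z_i^{k+1}=\beta_ka_i,\qquad h_i^{k+1}(d_i^k-d_i^{k+1})\ge\beta_ka_i^2 .$$

For $V_k=E_k+\frac12\Lambda_ke_k$, inequalities (7) and (8) give

$$V_{k+1}-V_k+\tfrac12\lambda_ke_{k+1}\le\beta_k\sum_i\big(\lambda_ka_i-\tfrac12\Lambda_ka_i^2\big)\le\beta_k\sum_i\big(\tfrac32\lambda_ka_i-\tfrac12\Lambda_{k+1}a_i^2\big)\le\frac{9m\beta_k\lambda_k^2}{8\Lambda_{k+1}} .$$

So $V_k$ converges and $\sum\lambda_ke_{k+1}<\infty$. Since $e_k$ is nonincreasing, $(\Lambda_k-\Lambda_N)e_k\le\sum_{j\ge N}\lambda_je_{j+1}$ for $k\ge N$, whence $\Lambda_ke_k\to0$. Thus $E_k$ converges, and $\phi(x^k)\le e_k=o(1/\Lambda_k)$.

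*Case (C).* Proposition 1 gives $f_{k+1}\ge f^*+\langle\bar h,d^{k+1}\rangle$. Convexity gives $f(\bar x,z^{k+1})\le f^*+\langle h(\bar x,z^{k+1}),d^{k+1}\rangle$. Using (6) at $(\bar x,z^{k+1})$ and then Lemma 3, we find

$$E_{k+1}-E_k\le\lambda_k\langle h(\bar x,z^{k+1})-\bar h,\,d^{k+1}\rangle\le C\lambda_k/t_{k+1}^{1+\alpha}.$$

So $E_k$ converges. ■

When $h\gg0$, case (A) covers all sequences $\beta_k,\mu_k$ in a compact subinterval of $(0,\infty)$, however they oscillate.

Some hypothesis such as boundedness is needed, since $F(x)=(e^x,e^x)$ has no weak Pareto point. For the exponential example of Section 3, $\operatorname{argmin}f(\cdot,0)$ is nonempty and bounded as soon as $\{x:F(x)\le F(x^0)\}$ is bounded. Indeed, the convex function $\max_i(F_i-F_i(x^0))$ then has bounded sublevel sets.

## 6 Sharpness of the conditions

Oscillating trajectories for other convex optimization methods were constructed by Bolte and Pauwels [3]. The examples below are explicit sums of ridge functions, fitted to the given parameters.

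**Theorem 2 (Nonconvergence)** *Let $\sum\lambda_k=\infty$, and let $F(x)=(|x-1|,|x+1|)$ on $R$. In each case below there are a function $f$ satisfying (P1)–(P4), with $f(\cdot,0)$ coercive, and a starting point such that $x^k$ stays in $[-1,1]$ and takes each of the values $1$ and $-1$ infinitely often.*

*(a) $\sup_k\Lambda_k/t_k=\infty$. Here one can take $h\gg0$.*

*(b) $\sum\gamma_k=\infty$ and $\sum\lambda_k/t_{k+1}=\infty$. Here one can take $f$ to be $1$-regular.*

*(c) $\sum\lambda_k/t_{k+1}^{1+\alpha}=\infty$, where $0<\alpha\le 1$. Here one can take $f$ to be $\alpha$-regular, with $h\gg0$.*

**Proof.** Let $\psi(s)=\int_0^s\min(1,v^+)\,dv$, a nonnegative, nondecreasing, convex $C^1$ function. We use

$$f(x,z)=\kappa(z_1+z_2)+F_1(x)+F_2(x)+\sum_{j\ge1}a_jc_j\,\psi\Big(\frac{z_1-\zeta}{c_j}-3+|x+\sigma_j|\Big).$$

Here $\kappa\in\{0,1\}$, $\zeta\ge0$ and $\sigma_j\in\{-1,1\}$. The $a_j$ are positive with sum $1$, and the $c_j$ are positive and nonincreasing. The series and its $z$-derivative converge locally uniformly, and $f$ is a strictly increasing function of $F_1(x)$ and $F_2(x)$. So (P1)–(P4) hold and $f(\cdot,0)$ is coercive. Also $\kappa\le h_1\le\kappa+1$ and $h_2=\kappa$.

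*The motion of $x^k$.* Write $d=z_1-\zeta$. For $|x|\le1$, the argument of the $j$-th term is $s_j=d/c_j-2+\sigma_jx$. The derivative of $f(\cdot,z)$ restricted to $[-1,1]$ is

$$g(x,z)=\sum_j\sigma_ja_jc_j\psi'(s_j),\qquad\text{where }\ \psi'(s_j)=\begin{cases}0&\text{if }d\le c_j,\\1&\text{if }d\ge4c_j.\end{cases} \tag{12}$$

Take $x^0=0$ and $z_2^0=1$. The function $f(\cdot,z)$ is strictly decreasing on $(-\infty,-1]$ and strictly increasing on $[1,\infty)$. So its minimizers and all the iterates lie in $[-1,1]$. Moreover, $x^{k+1}$ is the projection of $x^k-\lambda_kg^{k+1}$ onto this interval, where $g^k=g(x^k,z^k)$. Consequently, for $\sigma=\pm1$,

$$\sigma g^{k+1}\ge0\ \ (N\le k<N')\quad\text{and}\quad\sum_{k=N}^{N'-1}\lambda_k\sigma g^{k+1}\ge2\quad\text{imply}\quad x^{N'}=-\sigma. \tag{13}$$

*The motion of $z_1^k$ when $\kappa=1$.* Put $w_k=1/z_1^k$ and $d_k=z_1^k-\zeta$. We claim that there are $\zeta\ge0$ and $b>0$, depending only on $\{\beta_k\}$, with the following property. For every choice of $a_j,c_j,\sigma_j$, some $z_1^0\le1$ gives

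$$b/t_k\le d_k\le2/t_k\quad\text{for all }k. \tag{14}$$

By (5), $\gamma_k\le w_{k+1}-w_k\le2\gamma_k$. If $\sum\gamma_k=\infty$, take $\zeta=0$, $w_0=1$ and $b=1/2$.

If $T=\sum\gamma_k<\infty$, take $\zeta=1/(1+2T)$ and let $w_0$ vary in $[1,1+T]$. Each iterate depends continuously on $w_0$, because it is a unique minimizer and stays in a fixed compact subset of $R\times R^2_{++}$. The convergence $w_k\to w_\infty$ is uniform in $w_0$, and $w_0+T\le w_\infty\le w_0+2T$. By the intermediate value theorem, some $w_0$ gives $w_\infty=1+2T$. Then $d_k=\zeta z_1^k(w_\infty-w_k)$, and (14) holds with $b=\zeta^2$.

*Case (a).* Take $\kappa=1$, $a_j=2^{-j}$ and $\sigma_j=(-1)^j$. The hypothesis lets us choose inductively $0=N_1<N_1'<N_2<\cdots$ so that, with $c_j=b/(4t_{N_j'})$,

$$(\Lambda_{N_j'}-\Lambda_{N_j})\,2^{-j}c_j\ge4,\qquad 2/t_{N_{j+1}}\le c_j .$$

Let $N_j\le k<N_j'$. By (14), $d_{k+1}\le c_i$ for $i<j$ and $d_{k+1}\ge4c_i$ for $i\ge j$. So (12) gives

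$$\sigma_jg^{k+1}=\sum_{i\ge j}(-1)^{i-j}2^{-i}c_i\ge2^{-j-1}c_j .$$

By (13), $x^{N_j'}=-\sigma_j$.

*Cases (b) and (c).* Take $c_j=2^{-j}$ and $a_j=A2^{-\alpha j}$, where $A=2^\alpha-1$. In case (c) take $\kappa=1$, so that (14) applies. In case (b) take $\alpha=1$, $\kappa=0$, $\zeta=0$ and $z_1^0=1$.

For $|x|\le1$ and $d>0$, the inequality $0<s_j<1$ forces $1<2^jd<4$, which holds for at most two indices $j$. So $h_1(x,\cdot)$ is locally Lipschitz for $d>0$, with derivative at most $Cd^{\alpha-1}$. It is also continuous, and constant for $d\le0$. Thus $f$ is $\alpha$-regular.

For $0<d\le1$, let $j_0$ be the index with $d/8<2^{-j_0}\le d/4$. In case (b), the terms $j\ge j_0$ give $h_1\ge d/4$, and the vanishing of the terms with $2^{-j}\ge d$ gives $h_1\le2d$. By (5), $\gamma_k/4\le w_{k+1}^2-w_k^2\le4\gamma_k$, and so

$$\tfrac12t_k^{-1/2}\le d_k\le2t_k^{-1/2}.$$

In both cases we therefore have bounds $\underline d_k\le d_k\le\overline d_k$ that are positive, decrease to zero and do not depend on the signs $\sigma_j$. By hypothesis, $\sum\lambda_k\underline d_{k+1}^{\,1+\alpha}=\infty$.

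Suppose that $\sigma_j=\sigma$ for all $j$ with $d/32\le2^{-j}<d$. Keeping the term $j_0$ in (12) and bounding the terms with $2^{-j}<d/32$, we get

$$\sigma g\ge A(d/8)^{1+\alpha}-2A(d/32)^{1+\alpha}\ge\tfrac A2(d/8)^{1+\alpha}. \tag{15}$$

Choose $N_1<N_1'<N_2<\cdots$ so that

$$\frac A2\sum_{k=N_\nu}^{N_\nu'-1}\lambda_k(\underline d_{k+1}/8)^{1+\alpha}\ge2,\qquad\overline d_{N_{\nu+1}}<\underline d_{N_\nu'}/32 .$$

The intervals $[\underline d_{N_\nu'}/32,\ \overline d_{N_\nu}]$ are disjoint. Set $\sigma_j=(-1)^\nu$ if $2^{-j}$ lies in the $\nu$-th interval, and $\sigma_j=1$ if it lies in none. By (15) and (13), $x^{N_\nu'}=-(-1)^\nu$. ■

With $\mu_k=1$, the choice $\beta_k=(k+1)^{3/2}$ falls under (a), and the choice $\beta_k=1$ falls under (b). This proves the claim about Theorem 1 of [8] made in the introduction.

Call the parameters *admissible* for a class of functions $f$ satisfying (P1)–(P4) if every bounded trajectory converges to a weak Pareto point, for all $n$, $m$, $F$ and all $f$ in the class.

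The condition $\sum\lambda_k=\infty$ is necessary for each class below. Indeed, if $\Lambda_\infty=\sum\lambda_k$ is finite, take $F(x)=(|x|,|x|)$, $f=z_1+z_2+|x|$ and $x^0>\Lambda_\infty$. Then $x^k=x^0-\Lambda_k$ has a positive limit, which is not a weak Pareto point.

**Corollary 1** *Let $\sum\lambda_k=\infty$. In (ii) and (iii), assume that $r_k\asymp\rho_k$ for some positive monotone sequence $\rho_k$.*

*(i) The parameters are admissible for the $\alpha$-regular functions with $h\gg0$ if and only if $\sum\lambda_k/t_{k+1}^{1+\alpha}<\infty$.*

*(ii) They are admissible for the functions with $h\gg0$ if and only if $r_k$ is bounded. If $\sum\gamma_k<\infty$, the same criterion holds for the class of all $f$.*

*(iii) If $\sum\gamma_k=\infty$, they are admissible for the class of all $f$ if and only if $\sum\lambda_k/t_{k+1}<\infty$.*

**Proof.** Part (i) follows from Theorems 1(C) and 2(c).

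For (ii), a bounded positive monotone sequence satisfies $\sup_{j\le k}\rho_k/\rho_j<\infty$, so Theorem 1(A) applies when $r_k$ is bounded. Otherwise $r_k\to\infty$. Since $\Lambda_k=\sum_{j<k}r_j(t_{j+1}-t_j)$, we then have $\Lambda_k/t_k\to\infty$, and Theorem 2(a) applies.

In (iii), necessity is Theorem 2(b). Conversely, suppose that $\sum\lambda_k/t_{k+1}=\sum r_k\gamma_k/t_{k+1}$ is finite. Since $\sum\gamma_k/t_{k+1}=\infty$, we have $\inf r_k=0$. So $\rho_k$ is nonincreasing, and for some $M$ we have $r_k\le Mr_j$ whenever $j\le k$. Hence $\Lambda_{k+1}\ge r_k(t_{k+1}-1)/M$. As $\beta_k\lambda_k=r_k$,

$$\beta_k\lambda_k^2/\Lambda_{k+1}\le M\lambda_k/(t_{k+1}-1),$$

and Theorem 1(B) applies. ■

For example, let $\mu_k\asymp (k+1)^p$ and $\beta_k\asymp (k+1)^q$. Then $t_k$ has order $k^{|1-q|}$ for $q\ne1$, and order $\log k$ for $q=1$. The ratio $r_k$ has order $k^{q-p}$ for $q\le1$, and order $k^{2-p-q}$ for $q>1$. So the parameters are admissible for all $f$ exactly when

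$$p\le1\quad\text{and}\quad\big(\,q<p,\ \text{ or }\ q>1\text{ and }p+q\ge2\,\big).$$

For $p=0$ the three classes give the following ranges.

| Class of scalar representations | Admissible exponents |
|---|---|
| all $f$ satisfying (P1)–(P4) | $q<0$ or $q\ge2$ |
| $h\gg0$ | $q\le0$ or $q\ge2$ |
| $h\gg0$ and $\alpha$-regular | $q<\frac{\alpha}{1+\alpha}$ or $q>\frac{2+\alpha}{1+\alpha}$ |

## 7 Multiobjective problem with inequality constraints

Let $G$ be a map on $R^n$ with finitely many convex components, and let $X=\{x:G(x)\le0\}$. Start from $x^0\in X$ and minimize (4) over $X\times R^m_{++}$.

**Theorem 3** *Theorem 1 holds for this iteration, with minimizers in $x$ (including those in Definition 1) and weak Pareto points taken relative to $X$. No constraint qualification is needed.*

**Proof.** The set $X$ is nonempty, closed and convex, so each subproblem has a unique solution. Its optimality condition gives (5), and gives (6) for all $y\in X$. Proposition 1 holds on $X$ with the same proof. In case (A), replace $K_j$ by $K_j\cap X$. All points at which (6) and (8) are then used belong to $X$, so the proofs of Lemmas 3–5 and Theorem 1 apply unchanged. ■

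## 8 Conclusions

Bounded trajectories of the method of [8] converge without a descent constraint when the two weights are suitably related. Assume $\sum1/\mu_k=\infty$. In the regime $\sum1/\beta_k<\infty$ considered in [8], the deciding quantity is

$$r_k=\frac{\beta_k}{\mu_k}\Big(\sum_{j\ge k}\frac1{\beta_j}\Big)\Big(\sum_{j>k}\frac1{\beta_j}\Big).$$

If $r_k$ is comparable to a monotone sequence, convergence is guaranteed exactly when $r_k$ is bounded. When $\sum1/\beta_k=\infty$ and $h\gg0$, the same holds with $r_k=\beta_k/\mu_k$.

For completely arbitrary parameters we have an exact criterion only under Hölder regularity. Without it, Theorem 2(a) shows that $\Lambda_k=O(t_k)$ is necessary. We do not know whether this condition, together with (N), is always sufficient.
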